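\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,cite}
\usepackage{amsmath,amsthm,amsfonts,hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ICA}{\mathsf{ICA}}
\newcommand{\CLP}{\mathsf{ICA\text{-}LP}}
\newcommand{\E}{\mathbf{E}}

\title{Beating the Curvature Bound for Allocating Indivisible Items with Concave-Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider welfare maximization with indivisible items when each agent's value is a non-decreasing concave function of an additive utility. Kell and Sun (AAAI 2023) gave a $(1+\epsilon)\mu$-approximation, where $\mu$ is the largest local multiplicative curvature of a valuation, and showed that $\mu$ is the integrality gap of the assignment convex program. The parameter $\mu$ can be infinite, and the best guarantee independent of it, inherited from submodular welfare, is about $1.552$. We give a deterministic algorithm with ratio
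\[
(1+\epsilon)\left(\bar\mu-c_0(\bar\mu-1)^2\right),\qquad \bar\mu=\min\{\mu,4/3\},
\]
for a small absolute constant $c_0>0$. Thus {\em all concave-additive instances can be approximated within a constant below $4/3$}, and {\em the curvature bound can be beaten for every $\mu>1$}. The algorithm rounds the configuration LP, and its guarantee holds agent by agent. The quadratic order of the improvement is optimal for this relaxation: for $1<\mu\le 4/3$, its worst-case integrality gap is $\mu-\Theta((\mu-1)^2)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms for allocating indivisible items are analyzed against a fractional assignment, and lose at most one item's worth of utility per agent. When agents have diminishing returns, the cost of this error depends on how sharply a valuation can bend over the length of one item. Is that cost unavoidable? And does it have to grow without bound as the valuations become more curved?

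We study these questions for {\em Indivisible Allocation with Concave-Additive Valuations} ($\ICA$), a model introduced by Kell and Sun \cite{KS}. There are $n$ agents and $m$ items, and agent $i$ has utility $u_{i,j}\ge0$ for item $j$. She values a bundle $S$ at $v_i(u_i(S))$, where $u_i(S)=\sum_{j\in S}u_{i,j}$ and $v_i:\mathbf R_+\to\mathbf R_+$ is continuous, concave and non-decreasing. The task is to find a partition $(A_1,\dots,A_n)$ of the items that maximizes $\sum_i v_i(u_i(A_i))$.

\vspace{3mm}
\noindent{\em Motivation and Background.}
The model comes from internet advertising, where Devanur and Jain \cite{DJ} used concave returns to describe soft budgets. For indivisible items, the main theorem of \cite{KS} is a $(1+\epsilon)\mu$-approximation with $\mu=\max_i\mu_i$. Here the {\em local multiplicative curvature} $\mu_i$ is the largest ratio between $v_i$ and a chord of $v_i$ that is one item wide (Section \ref{subsec:curv}). Kell and Sun also show that the assignment convex program has integrality gap $\mu$, so no analysis against that program can do better.

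This leaves two issues. First, $\mu$ is unbounded, and is infinite already for $v_i(u)=\sqrt u$. Second, the integrality gap does not say whether $\mu$ is a barrier for algorithms. For hard budgets, $v_i(u)=\min(u,c_i)$, the worst curvature is $4/3$, and Kalaitzis \cite{Kal} showed that a slightly smaller ratio is possible. To our knowledge, no such result was known for general concave functions or for general levels of curvature.

\subsection{Contributions and Techniques}

Our main theorem addresses both issues. Throughout, $c_0=10^{-16}$.

\begin{theorem}
\label{thm:main}
Consider any instance of $\ICA$, and let $\bar\mu=\min\{\max_i\mu_i,\,4/3\}$. There is a deterministic algorithm, running in time polynomial in the input size and $1/\epsilon$, with approximation ratio
\[
(1+\epsilon)\left(\bar\mu-c_0(\bar\mu-1)^2\right).
\]
In particular, $\ICA$ has a polynomial-time $(4/3-10^{-17})$-approximation.
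\end{theorem}

The theorem contains two steps. The step from $\mu$ to $\bar\mu$ is numerically large, and follows from known rounding methods once a concave function is written as a mixture of hard budgets. The step below $\bar\mu$ is numerically tiny and takes most of the work. We have not optimized $c_0$, and for unrestricted hard budgets we do not claim a better constant than \cite{Kal}. Unlike the algorithm of \cite{KS}, ours solves a linear program.

That program is the configuration LP (Section \ref{subsec:lp}), for which we prove the following rounding theorem. Call $\ell\in(0,1/4]$ {\em admissible} if $\ell=1/4$ or $\max_i\mu_i\le1/(1-\ell)$.

\begin{theorem}
\label{thm:round}
Let $\ell$ be admissible. Suppose we are given a feasible solution to the configuration LP in which agent $i$ has value $\Lambda_i$ and receives a fraction $x_{i,j}$ of item $j$. In polynomial time we can compute an explicit distribution over allocations $X$ such that, for all $i$ and $j$,
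\[
\Pr[j\in X_i]=x_{i,j}
\qquad\text{and}\qquad
\E\, v_i(u_i(X_i))\ge\left(1-\ell+2^{-53}\ell^2\right)\Lambda_i .
\]
\end{theorem}

No rounding of this LP can improve on $\mu$ by more than a quadratic term.

\begin{theorem}
\label{thm:gap}
For every $\mu\in(1,4/3]$, the worst integrality gap of the configuration LP over instances with $\max_i\mu_i\le\mu$ lies between $\mu-2(\mu-1)^2$ and $\mu-c_0(\mu-1)^2$.
\end{theorem}

We start from Shmoys--Tardos rounding \cite{ST}, which keeps each agent's utility in a window that is one item wide. An agent loses nearly an $\ell$ fraction of her LP value only if she almost always lands near an end of her window. It is then natural to move items from agents at the top of their windows to agents at the bottom. This plan is due to Kalaitzis et al.\ \cite{KMNPS}, and is also used in \cite{Kal,Vis}. Those papers round the large items first and then redistribute the small ones, which requires the agents to agree, more or less, on which items are large. For general $\mu$ there is no such split. An agent may hold about $1/\ell$ large items, and her value in the LP may come entirely from slight differences between their sizes. We avoid classifying items by using three ingredients.

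\begin{itemize}
\item We draw two roundings and recombine them along alternating paths, after shifting one of an agent's two sorted bundles by one position. Any two agents who need help then land at opposite ends of their windows with constant probability.
\item We weigh an item by the distance from its size to the nearest multiple of the window width. Subadditivity of this distance, the fact behind Gomory's cuts \cite{GJ}, shows that an agent who needs help shares items of substantial total weight with other agents.
\item The same weight is a linear functional of the item counts that Shmoys--Tardos rounding controls. This lets us show that a small fractional trade still yields a first-order gain after it is rounded.
\end{itemize}

\subsection{Related Work}

For budget-additive valuations, Chakrabarty and Goel \cite{CG} and Srinivasan \cite{Sri} obtained the ratio $4/3$. More generally, they recover a $1-\gamma/4$ fraction of the optimum when no bid exceeds $\gamma$ times the bidder's budget. Kalaitzis et al.\ \cite{KMNPS} showed that Shmoys--Tardos rounding also gives $4/3$, and beat this ratio in two special cases. Kalaitzis \cite{Kal} then beat it by a small constant for all budget-additive instances. A ratio below $16/15$ is NP-hard to achieve \cite{CG}.

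For the logarithmic objective of Nash welfare, Feng and Li \cite{FL} obtained the ratio $e^{1/e}+\epsilon$ by applying Shmoys--Tardos rounding to the configuration LP. Feng, Hu and Li \cite{FHL} replaced the LP by a convex program based on a water level, and we borrow that level to truncate large items. Viswanathan \cite{Vis} went below $e^{1/e}$ for symmetric agents.

Since concave-additive valuations are submodular, $\ICA$ inherits the ratio $e/(e-1)$ \cite{Von}. Feige and Vondr\'ak \cite{FV} improved on it by rounding the configuration LP, also with two independent samples, and Wu and Liu \cite{WL} recently reached $1/0.64443\approx1.552$. Makarychev and Sviridenko \cite{MS} give bounds that depend on the concave function, such as $1/0.773\approx1.29$ for square roots and $e/(e-1)$ in the worst case.

\subsection{Paper Organization}

Section \ref{sec:prelim} defines the relaxation and the curvature, and proves the baseline ratio $\bar\mu$. Section \ref{sec:algo} presents the algorithm and proves Theorems \ref{thm:round} and \ref{thm:main}. Section \ref{sec:gap} proves Theorem \ref{thm:gap}, and Section \ref{sec:apps} gives applications.

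\section{Preliminaries}
\label{sec:prelim}

We drop the index $i$ when discussing one agent, and identify a bundle with its indicator vector. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Valuations are accessed by evaluation, which we treat as exact.\footnote{Polynomially many bits suffice. Evaluations enter only the LP objective, the final choice of the best allocation, and the test in Definition \ref{def:critical}. The analysis allows that test to go either way when $2^{-18}\le\delta_i\le2^{-17}$.} We often use that a non-negative concave function satisfies
\begin{equation}
\label{eq:scale}
v(\theta t)\ge\theta\,v(t)\qquad\text{for all } t\ge0,\ \theta\in[0,1].
\end{equation}

\subsection{Configuration LP Formulation}
\label{subsec:lp}

The configuration LP has a variable for every agent and bundle:
\begin{gather*}
(\CLP):\ \max\sum_{i,S}y_{i,S}\,v_i(u_i(S))\\
\forall i:\ \sum_S y_{i,S}=1,\qquad
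\forall j:\ \sum_i\sum_{S\ni j}y_{i,S}=1,\qquad y\ge0 .
\end{gather*}
Given a feasible $y$, let $S_i$ be a random bundle with distribution $y_{i,\cdot}$, and put $x_{i,j}=\Pr[j\in S_i]$ and $\Lambda_i=\E\,v_i(u_i(S_i))$. Then $x$ is a {\em fractional allocation}: $x\ge0$, and $\sum_ix_{i,j}=1$ for each $j$. The next lemma is a standard use of knapsack rounding.

\begin{lemma}
\label{lem:solve}
A feasible solution to $\CLP$ with at least $1-\epsilon$ times the optimal value can be computed in time polynomial in the input size and $1/\epsilon$.
\end{lemma}

\begin{proof}
For each agent $i$ and each $U\in\{u_{i,1},\dots,u_{i,m}\}$, keep the items of utility at most $U$ and round their utilities down to multiples of $\epsilon U/m$. Subsets of these items correspond to paths in a polynomial-size acyclic graph, whose nodes record an item index and the rounded utility collected so far. Give a path the profit $v_i(\text{its rounded utility})$, which depends only on its last node. Solve the LP that sends one unit of flow through the union of each agent's graphs and uses each item to total extent one, and decompose the flow into paths. A path's profit never exceeds the value of its bundle. By \eqref{eq:scale}, every bundle has a path with at least $1-\epsilon$ times its value, obtained by taking $U$ to be its largest utility.
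\end{proof}

\subsection{Local Curvature}
\label{subsec:curv}

Following \cite{KS}, let
\[
\mu_i=\sup_{j,\ t\ge0,\ q\in(0,1)}\ \frac{v_i(t+qu_{i,j})}{(1-q)\,v_i(t)+q\,v_i(t+u_{i,j})},
\]
where $0/0=1$. Hence, if $\ell<1/4$ is admissible and $w=\max_ju_j$, then
\begin{equation}
\label{eq:curv}
v(t+qw)-(1-q)\,v(t)-q\,v(t+w)\le\ell\,v(t+qw)\qquad\text{for all } t\ge0,\ q\in[0,1].
\end{equation}

\subsection{Balanced Rounding}
\label{subsec:st}

Fix an agent. The {\em profile} of a vector $x\in\mathbf R^m_+$ is the function $P_x(s)=\sum_{j:u_j>s}x_j$ on $s\ge0$. It is linear in $x$, and $\int_0^cP_x=\sum_jx_j\min(u_j,c)$. A random bundle $A$ is {\em balanced for $x$} if $\Pr[j\in A]=x_j$ for all $j$, and always
\[
\lfloor P_x(s)\rfloor\le P_A(s)\le\lceil P_x(s)\rceil\qquad\text{for all } s\ge0 .
\]

\begin{lemma}[Shmoys--Tardos rounding \cite{ST}]
\label{lem:st}
Given a fractional allocation $x$, we can compute in polynomial time an explicit distribution over allocations $A$ such that each $A_i$ is balanced for $x_i$.
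\end{lemma}

Indeed, the item constraints and the profile constraints form two laminar families with integer bounds. They therefore define an integral polytope, and $x$ can be decomposed into its vertices. We call the resulting distribution the {\em balanced rounding} of $x$. Part (i) of the next lemma is a version of the analysis in \cite{KMNPS}.

\begin{lemma}
\label{lem:base}
Fix an agent with LP bundle $S$, marginals $x$ and value $\Lambda$. Let $A$ be balanced for $x$.
\begin{enumerate}
\item[(i)] For $c>0$ and $z_c=\int_0^c\lfloor P_x\rfloor$, we have
$\E\min(u(A),c)\ge\left(1-\min\{\frac14,\frac{z_c}{c}\}\right)\E\min(u(S),c)$.
\item[(ii)] For every admissible $\ell$, we have $\E\,v(u(A))\ge(1-\ell)\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Truncating each utility at $c$ does not change $\min(u(\cdot),c)$. The truncated utilities of $A$ and $S$ have the same mean $t$, so $\E\min(u(S),c)\le\min(t,c)$. That of $A$ lies in $[z_c,z_c+c]$. If $z_c\ge c$ there is no loss. Otherwise let $q=z_c/c$. The chord of $\min(\cdot,c)$ over this interval gives
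\[
\E\min(u(A),c)\ge(1-q)t+q^2c\ge(1-q(1-q))\min(t,c),
\]
and $q(1-q)\le\min\{1/4,q\}$.

(ii) If $\ell<1/4$, then $u(A)$ lies in an interval of width $\max_ju_j$. Bounding $v$ by its chord on this interval and applying \eqref{eq:curv} and Jensen's inequality, we get $\E\,v(u(A))\ge(1-\ell)v(\E\,u(S))\ge(1-\ell)\Lambda$. If $\ell=1/4$, we use the standard representation
\begin{equation}
\label{eq:layers}
v(t)=v(0)+\lambda t+\int_{(0,\infty)}\min(t,c)\,d\nu(c),
\end{equation}
where $\lambda\ge0$ and $\nu$ is the non-negative measure $-v''$. The affine part has the same expectation under $A$ and $S$, and (i) applies to each $c$.
\end{proof}

\section{Approximation Algorithm for $\ICA$}
\label{sec:algo}

In this section we fix a feasible solution to $\CLP$ and an admissible $\ell$. Section \ref{subsub:nomu} removes the need to know such an $\ell$. Let $A$ and $A'$ be independent samples from the balanced rounding of $x$.

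\subsection{Algorithm Definition}

We first identify the agents for whom Lemma \ref{lem:base}(ii) is nearly tight. This can be done exactly, since the distribution of $A$ is explicit.

\begin{definition}
\label{def:critical}
For an agent with $\Lambda_i>0$, let $\alpha_i=\ell\Lambda_i$, and define her {\em surplus} $\delta_i\ge0$ by
\[
\E\,v_i(u_i(A_i))=(1-\ell)\Lambda_i+\delta_i\alpha_i .
\]
An agent is {\em critical} if $\Lambda_i>0$ and $\delta_i\le2^{-17}$.
\end{definition}

\paragraph{Windows.}
A critical agent has $P_x(0)>1$. Otherwise $A$ would contain at most one item of positive utility, and subadditivity of $v-v(0)$ would give $\E\,v(u(A))=v(0)+\sum_jx_j(v(u_j)-v(0))\ge\Lambda$. Define her {\em width} $w$ as follows.
\begin{itemize}
\item If $\ell<1/4$, let $w=\max_ju_j$.
\item If $\ell=1/4$, let $w$ be the water level of \cite{FHL}, the positive solution of $\sum_jx_j\min(u_j,w)=w$. It exists because the left side is continuous and bounded, and has initial slope $P_x(0)>1$.
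\end{itemize}
We rescale her utilities and the argument of $v$ so that $w=1$. Let $a_j=\min(u_j,1)$, and let $a(\cdot)$ be the corresponding linear function, which we call the {\em load}. Put
\[
\bar a=a(x),\qquad N(s)=\lfloor P_x(s)\rfloor,\qquad z=\int_0^1N .
\]
Thus $a=u$ if $\ell<1/4$, and $\bar a=1$ if $\ell=1/4$. In both cases $a(A)$ lies in the {\em window} $[z,z+1]$. A bundle is {\em high} if its load is at least $z+15/16$, and {\em low} if its load is at most $z+1/16$. A critical agent $i$ is {\em active} if one of $A_i,A'_i$ is high and the other is low.

\paragraph{The slot graph.}
We build a bipartite multigraph between items and slots, where each slot belongs to an agent. An edge is an {\em $A$-edge} or an {\em $A'$-edge}, according to the sample it comes from. For each active agent, remove a largest item from her high bundle and join it to a new slot, her {\em pivot slot}. Then, for every agent, sort what remains of each of her two bundles by non-increasing utility. Join her $k$-th {\em ordinary slot} to the $k$-th item of each list that has one.

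Every item has exactly one edge of each kind, and every slot has at most one. The components are therefore alternating paths and cycles. If each component keeps only its $A$-edges or only its $A'$-edges, we obtain an allocation.

\begin{algorithm}[ht]
\caption{Rounding $\CLP$ with parameters $\eta=2^{-11}\ell$ and $\pi=2^{-13}$}
\label{alg:round}
Draw $A$ and $A'$, and build the slot graph\\
In each component keep the $A$-edges or the $A'$-edges by a fair coin; call the allocation $B$\\
For each active agent, set $\sigma_i=+1$ if her pivot slot is filled, and $\sigma_i=-1$ if not\\
For each other critical agent, set $\sigma_i=0$\\
For each non-critical agent, choose $\sigma_i\in\{-1,+1\}$ by a new fair coin\\
Set $r_{i,j}=x_{i,j}\sum_{k:\,\sigma_i\sigma_k=-1}x_{k,j}$ and $x'_{i,j}=(1-\eta)\mathbf 1[j\in B_i]+\eta\,(x_{i,j}-\sigma_ir_{i,j})$\\
Draw $C$ from the balanced rounding of $x'$\\
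Output $X=C$ with probability $\pi$, and $X=A$ otherwise
\end{algorithm}

The procedure is given in Algorithm \ref{alg:round}. On Line 6, agents of sign $+1$ pass fractions of items to agents of sign $-1$. We only require the coins on Lines 2 and 5 to be {\em pairwise} independent given $(A,A')$, so they can be drawn from a sample space of polynomial size.

\begin{lemma}
\label{lem:marg}
The vector $x'$ is always a fractional allocation, $x'_{i,j}\ge(1-\eta)\mathbf 1[j\in B_i]$, and both $B$ and $C$ have marginals $x$.
\end{lemma}

\begin{proof}
We have $0\le r_{i,j}\le x_{i,j}$. Also $\sum_i\sigma_ir_{i,j}=0$, because each pair of agents with opposite signs contributes $x_{i,j}x_{k,j}$ once with each sign. This proves the first two claims. Each edge of the slot graph is kept with probability $1/2$, so $B$ has marginals $x$. Given $(A,A')$, the set of agents with non-zero sign is fixed, and each of these signs is uniform. For two such agents, $\sigma_i\mathbf 1[\sigma_i\sigma_k=-1]=(\sigma_i-\sigma_k)/2$ has mean zero. Hence $\E[\sigma_ir_{i,j}]=0$ and $\E\,x'=x$.
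\end{proof}

\subsection{Analysis}

For a critical agent, let $\tilde v$ be the affine function that agrees with $v$ at $z$ and $z+1$, and define
\[
h(t)=v(t)-\tilde v(t),\qquad d(t)=\min(t-z,\ z+1-t).
\]
Both functions are concave, non-negative in the window, and non-positive outside it. Every random bundle $Y$ with marginals $x$ satisfies
\begin{equation}
\label{eq:split}
\E\,v(u(Y))\ge\E\,v(a(Y))=\tilde v(\bar a)+\E\,h(a(Y)).
\end{equation}
Our first three lemmas show that $h$ is comparable to $\alpha d$. After that, it suffices to show that the algorithm moves the load into the interior of the window.

\begin{lemma}
\label{lem:tight}
A critical agent satisfies $v(\bar a)\le1.01\Lambda$ and
\[
\tilde v(\bar a)\ge(1-\ell)\Lambda-3\delta\alpha,\qquad
\E\,h(a(A))\le4\delta\alpha,\qquad
h(\bar a)\ge\E\,h(a(S))\ge0.99\alpha .
\]
\end{lemma}

\begin{proof}
Let $\beta=\sum_jx_j(v(u_j)-v(1))^+$, which is zero if $\ell<1/4$. Raising the size of an item in a bundle from $1$ to $u_j>1$ adds at most $v(u_j)-v(1)$ to the bundle's value. Together with Jensen's inequality, this gives
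\begin{equation}
\label{eq:upper}
\Lambda-\beta\le\E\,v(a(S))\le v(\bar a).
\end{equation}
We claim that
\begin{equation}
\label{eq:lower}
\tilde v(\bar a)\ge(1-\ell)v(\bar a)\qquad\text{and}\qquad \E\,v(u(A))\ge(1-\ell)v(\bar a)+\beta .
\end{equation}
For $\ell<1/4$, this follows from \eqref{eq:curv} and \eqref{eq:split}. For $\ell=1/4$, we have $P_x(1)\le\bar a=1$, so $A$ contains at most one item with $u_j>1$. Therefore
\[
v(u(A))\ge v(\min(a(A),1))+\sum_{j\in A}(v(u_j)-v(1))^+ .
\]
The load $a(A)\in[z,z+1]$ has mean $1$, and $v(\min(\cdot,1))$ is concave. Its chord and \eqref{eq:scale} give
\begin{equation}
\label{eq:water}
\E\,v(u(A))-\beta\ \ge\ z\,v(z)+(1-z)\,v(1)\ \ge\ (1-z+z^2)\,v(1)\ \ge\ \tfrac34v(1).
\end{equation}
Also $\tilde v(1)=z\,v(z)+(1-z)\,v(z+1)$ is at least the second expression in \eqref{eq:water}. This proves \eqref{eq:lower}.

Now recall that $\E\,v(u(A))=(1-\ell)\Lambda+\delta\alpha$. By \eqref{eq:lower}, $v(\bar a)\le(1+\delta)\Lambda$. By \eqref{eq:upper} and \eqref{eq:lower}, $\ell\beta\le\delta\alpha$. Since $\beta=0$ unless $\ell=1/4$, we get $\beta\le4\delta\alpha$ and $(1-\ell)\beta\le3\delta\alpha$. It follows that
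\[
(1-\ell)\Lambda-3\delta\alpha\ \le\ \tilde v(\bar a)\ \le\ \tilde v(\bar a)+\E\,h(a(A))\ \le\ (1-\ell)\Lambda+\delta\alpha ,
\]
and in particular $\E\,h(a(A))\le4\delta\alpha$. Finally, $h(\bar a)\ge\E\,h(a(S))\ge\Lambda-\beta-\tilde v(\bar a)\ge(1-5\delta)\alpha$.
\end{proof}

\begin{lemma}
\label{lem:window}
A critical agent satisfies $z\ge1/20$ and $\bar a+1\le2/\ell$.
\end{lemma}

\begin{proof}
Suppose $z<1/20$. If $\ell=1/4$, then \eqref{eq:water} and \eqref{eq:upper} give $\E\,v(u(A))\ge0.95(v(1)+\beta)\ge0.95\Lambda$, so the agent is not critical.

If $\ell<1/4$, let $L(c)=\E\min(u(S),c)-\E\min(u(A),c)$. By \eqref{eq:layers}, $\int L\,d\nu=(1-\delta)\alpha$. By Lemma \ref{lem:base}(i), $L(c)\le\min\{1/4,z/c\}\min(\bar a,c)$. Put $t=\min(\bar a,1/2)$ and define the non-negative functions
\[
K_1(c)=\min(t,c)-t\min(1,c),\qquad
K_2(c)=\min(1,c)-\tfrac12\min(\tfrac12,c)-\tfrac12\min(\tfrac32,c).
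\]
Inequality \eqref{eq:curv} on the intervals $[0,1]$ and $[\frac12,\frac32]$ says that $\int K_1\,d\nu\le\ell v(t)$ and $\int K_2\,d\nu\le\ell v(1)$. We check that $L\le\frac12K_1+\frac49tK_2$.
\begin{itemize}
\item For $c\le\frac12$, we have $L(c)\le\frac14\min(t,c)$ and $K_1(c)=\min(t,c)(1-\max(t,c))\ge\frac12\min(t,c)$.
\item For $\frac12\le c\le\frac{21}{20}$, we have $L(c)\le z\min(2\bar a,1)\le t/10$. The right side is $t\left(\frac{1-c}2+\frac{2c-1}9\right)\ge t/9$ when $c\le1$, and $\frac49t\left(\frac34-\frac c2\right)\ge t/10$ when $c\ge1$.
\item For $c\ge\frac{21}{20}$, we always have $u(A)\le c$, so $L(c)\le0$.
\end{itemize}
Integrating and using $t\,v(1)\le v(t)\le v(\bar a)$, we obtain $(1-\delta)\alpha\le\frac{17}{18}\ell v(\bar a)\le0.96\alpha$, a contradiction.

For the second claim, Lemma \ref{lem:tight} and \eqref{eq:scale} give
\[
0.99\,\ell\Lambda\le h(\bar a)\le v(z+1)-v(z)\le v(z)/z\le1.01\Lambda/z .
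\]
Hence $z\le1.03/\ell$, and $\bar a+1\le z+2\le2/\ell$.
\end{proof}

\begin{lemma}
\label{lem:tent}
For a critical agent, $h(t)\le128\,\alpha\,d(t)^+$ for all $t\ge0$, and
\[
h(t)\ge\alpha\left(\tfrac12d(t)-128\,d(t)^-\right)\qquad\text{for all } t\ge0 \text{ with } d(t)\ge-\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $t_0=\max(0,z-\frac12)$, $t_1=z+\frac32$ and $q=z-t_0\in[\frac1{20},\frac12]$. We first show that
\begin{equation}
\label{eq:ends}
-h(t_0)\le6\alpha\qquad\text{and}\qquad-h(t_1)\le64\alpha .
\end{equation}
Note that $\ell v(z)\le\ell v(\bar a)\le1.01\alpha$. If $\ell=1/4$, then $-h(t_0)\le\tilde v(t_0)\le v(z)\le4.04\alpha$, and $-h(t_1)\le\frac12(v(z+1)-v(z))\le\frac12v(1)\le2.02\alpha$.

If $\ell<1/4$, then $h\le\ell v(z+1)$ in the window by \eqref{eq:curv}, and $v(z+1)\le(1+1/q)v(z)$ by \eqref{eq:scale}. The left side of \eqref{eq:curv} is unchanged when $v$ is replaced by $h$. Applying it on $[t_0,t_0+1]$ at the point $z$, and on $[z+\frac12,t_1]$ at the point $z+1$, we get
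\begin{align*}
-(1-q)h(t_0)&\le\ell v(z)+q\,h(t_0+1)\le(2+q)\,\ell v(z),\\
-h(t_1)&\le2\ell v(z+1)+h(z+\tfrac12)\le3\ell v(z+1)\le63\,\ell v(z).
\end{align*}
This proves \eqref{eq:ends}.

By \eqref{eq:ends}, the chords of $h$ over $[t_0,z]$ and $[z+1,t_1]$ have slopes of absolute value at most $128\alpha$. Concavity then gives $h\ge-128\alpha d^-$ on these two intervals, and $h\le128\alpha d$ in the window. Outside the window, $h\le0$. Inside it, concavity also gives $h(t)\ge h(\bar a)d(t)\ge\alpha d(t)/2$.
\end{proof}

Let $\kappa=\E\,d(a(A))$. Lemmas \ref{lem:tight} and \ref{lem:tent} imply that every critical agent satisfies
\begin{equation}
\label{eq:kappa}
\kappa\le8\delta\le2^{-14},\qquad d(\bar a)\ge0.0077,\qquad \E\,d(a(S))^+\ge0.0077 .
\end{equation}
So the LP places her load well inside the window, while the balanced rounding does not. We next show that this forces her to share useful items with other agents. Let $\|t\|$ be the distance from $t$ to the nearest integer.

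\begin{lemma}
\label{lem:gomory}
A critical agent satisfies $\sum_jx_j(1-x_j)\|a_j\|\ge2^{-9}$.
\end{lemma}

\begin{proof}
Draw $S$ and $A$ independently. Since $\|\cdot\|$ is even and subadditive,
\[
d(a(S))^+\le\|a(S)-z\|\le\|a(A)-z\|+\sum_{j\in S\triangle A}\|a_j\| .
\]
Here $\|a(A)-z\|=d(a(A))$ and $\Pr[j\in S\triangle A]=2x_j(1-x_j)$. Take expectations and use \eqref{eq:kappa}.
\end{proof}

The next two lemmas describe the recombination step. Every pair of agents trades with constant probability, and an active agent's sign indicates which end of her window she is near.

\begin{lemma}
\label{lem:signs}
For all agents $i\ne k$, we have $\Pr[\sigma_i\sigma_k=-1]\ge2^{-18}$.
\end{lemma}

\begin{proof}
We first show that both signs are non-zero with probability at least $2^{-17}$. For a critical agent, Markov's inequality shows that $A$ is neither high nor low with probability at most $16\kappa<0.001$. Since $a(A)-z\le d(a(A))+\mathbf 1[A\text{ is not low}]$, it is high with probability at least $d(\bar a)-17\kappa>0.0066$. By symmetry, it is low with probability more than $0.0066$. So she is active with probability at least $2(0.0066)^2>2^{-17}$. This settles the case where at most one of $i,k$ is critical.

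If both are critical, let $p_{hh},p_{hl},p_{lh},p_{ll}$ be the probabilities of the four high/low patterns of $(A_i,A_k)$. Both agents are active with probability $2(p_{hh}p_{ll}+p_{hl}p_{lh})$. Each row and column of this $2\times2$ table sums to at least $0.0056>2^{-8}$. Some entry is at least $1/5$, and by symmetry we may assume it is $p_{hh}$. Either $p_{ll}\ge2^{-9}$, or both $p_{hl}$ and $p_{lh}$ are at least $2^{-9}$. In each case the probability is at least $2^{-17}$.

Now fix $(A,A')$ for which both signs are non-zero. If the signs are determined by different coins, they are opposite with probability $1/2$. Otherwise the two pivot slots are the ends of one alternating path. A path between two slots has even length, so one end has an $A$-edge and the other an $A'$-edge. Exactly one of the two slots is filled, and the signs are always opposite.
\end{proof}

\begin{lemma}
\label{lem:shuffle}
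Fix an agent and any outcome of Lines 1--5.
\begin{enumerate}
\item[(i)] If she is not active, then $P_B(s)$ lies between $P_A(s)$ and $P_{A'}(s)$ for every $s\ge0$.
\item[(ii)] If she is active, let $e=d(a(A))+d(a(A'))\le1/8$. The function $\xi=P_B-N-\mathbf 1[\sigma=1]$ on $[0,1)$ satisfies $|\xi|\le1$, and it vanishes outside a set $M$ of measure at most $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose her two sorted lists contain $k_1\le k_2$ items of utility above $s$. The first $k_1$ ordinary slots receive such an item whichever edges are kept, and no slot after the first $k_2$ does. This proves (i).

For (ii), say that $A$ is the high bundle. Let $p\in\{0,1\}$ indicate whether the pivot item has utility above $s$. The number of items above $s$ in ordinary slots lies between $P_A(s)-p$ and $P_{A'}(s)$. Hence $P_B(s)\in[N(s)-1,N(s)+1]$ if the pivot slot is empty, and $P_B(s)\in[N(s),N(s)+2]$ if it is filled. Thus $|\xi|\le1$.

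Let $M$ be the set of $s\in[0,1)$ with $P_A(s)=N(s)$ or $P_{A'}(s)=N(s)+1$. Its measure is at most $(z+1-a(A))+(a(A')-z)=e$. For $s\notin M$ we have $P_A(s)\ge1$, so $p=1$ and $P_A(s)-p=P_{A'}(s)=N(s)$. Therefore $\xi(s)=0$.
\end{proof}

We can now bound the value of the allocation $C$.

\begin{lemma}
\label{lem:critical}
A critical agent satisfies $\E\,v(u(C))\ge(1-\ell)\Lambda+\alpha\left(2^{-40}\ell-4123\,\delta\right)$.
\end{lemma}

\begin{proof}
Let $D(t)=\min(t,1-t)$. For a function $F$ on $[0,1)$, define
\[
\tau(F)=\int_0^{1/2}F-\int_{1/2}^1F .
\]
This functional is linear and vanishes on constants. It maps the indicator of $[0,a_j)$ to $\|a_j\|$, so $\tau(P_r)=\sum_jr_j\|a_j\|$. If $0\le F\le1$, then $|\tau(F)|\le\int F$ and $|\tau(F)|=|\tau(1-F)|\le1-\int F$. That is,
\begin{equation}
\label{eq:tau}
|\tau(F)|\le D\left(\textstyle\int F\right)\qquad\text{whenever } 0\le F\le1 .
\end{equation}
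Applying this to $F=P_A-N$ and taking expectations gives $|\tau(P_x-N)|\le\kappa$.

Condition on the outcome of Lines 1--5, write $\E_C$ for the expectation over Line 7, and let $e=d(a(A))+d(a(A'))$. We claim that
\begin{equation}
\label{eq:core}
\E_C\,h(a(C))\ge\alpha\Big(\frac\eta4\Big(\sum_jr_j\|a_j\|-\kappa\Big)-257e\Big).
\end{equation}
If the agent is not active, then $r=0$, and $N\le P_{x'}\le N+1$ by Lemma \ref{lem:shuffle}(i). So $a(C)$ is in the window and \eqref{eq:core} holds.

Suppose she is active. We measure profiles from the end of the window indicated by her sign:
\[
(R,f)=\begin{cases}
(P_C-N,\ P_x-N)&\text{if }\sigma=-1,\\
(N+1-P_C,\ N+1-P_x)&\text{if }\sigma=+1.
\end{cases}
\]
In both cases $d(a(C))=D(\int R)$, $0\le f\le1$ and $\tau(f)\ge-\kappa$. Let $\phi=\eta(f+P_r)\ge0$, and take $\xi$ and $M$ from Lemma \ref{lem:shuffle}(ii). By Line 6,
\[
\E_C\,R(s)=\phi(s)-\sigma(1-\eta)\xi(s),
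\]
and $R(s)$ is always the floor or the ceiling of this mean. Let $R_0$ equal $R$ outside $M$ and $\phi$ on $M$. Then $\E_CR_0=\phi$ and $|\int R-\int R_0|\le2e$. Moreover $R_0=\lfloor\phi\rfloor+Q$ for a random function $Q$ with $0\le Q\le1$. Put $\zeta=\int\lfloor\phi\rfloor$ and $q=\int Q\in[0,1]$. Since $r\le x$, Lemma \ref{lem:window} gives
\begin{equation}
\label{eq:small}
\zeta+\E_C\,q=\textstyle\int\phi\le\eta(1+\bar a)\le2^{-10}.
\end{equation}
In particular $d(a(C))\ge-\zeta-2e\ge-1/2$, so Lemma \ref{lem:tent} applies. With $\psi=\frac12D-128D^-$, which is $128.5$-Lipschitz, it yields
\begin{equation}
\label{eq:psi}
h(a(C))\ge\alpha\,\psi\left(\textstyle\int R\right)\ge\alpha\left(\psi(\zeta+q)-257e\right).
\end{equation}

We use two elementary bounds:
\[
D(\zeta+q)^-\le\zeta q,\qquad D(\zeta+q)\ge D(q)+\zeta-8\zeta q .
\]
The first follows from $(1-\zeta)(1-q)\ge0$. For the second, if $q\le1/4$ then $D(\zeta+q)=D(q)+\zeta$. If $q>1/4$, then $D(\zeta+q)\ge D(q)-\zeta$ and $8\zeta q\ge2\zeta$. Combining these bounds with \eqref{eq:small} and then \eqref{eq:tau},
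\begin{align*}
\E_C\,\psi(\zeta+q)&\ge\tfrac12\left(\E_CD(q)+\zeta\right)-132\,\zeta\,\E_C\,q\\
&\ge\tfrac14\left(\E_CD(q)+\zeta\right)\\
&\ge\tfrac14\left(\E_C\,\tau(Q)+\tau(\lfloor\phi\rfloor)\right)
=\tfrac14\tau(\phi)\ \ge\ \frac\eta4\Big(\sum_jr_j\|a_j\|-\kappa\Big).
\end{align*}
Together with \eqref{eq:psi}, this proves \eqref{eq:core}.

Finally we remove the conditioning. We have $\E\,e=2\kappa$, and $\E\,r_j\ge2^{-18}x_j(1-x_j)$ by Lemma \ref{lem:signs}. By Lemma \ref{lem:gomory} and \eqref{eq:kappa},
\[
\E\,h(a(C))\ge\alpha\left(2^{-2}\cdot2^{-11}\ell\cdot2^{-18}\cdot2^{-9}-515\kappa\right)\ge\alpha\left(2^{-40}\ell-4120\,\delta\right).
\]
Since $C$ has marginals $x$, the lemma follows from \eqref{eq:split} and the bound on $\tilde v(\bar a)$ in Lemma \ref{lem:tight}.
\end{proof}

\begin{lemma}
\label{lem:noncritical}
A non-critical agent satisfies $\E\,v(u(C))\ge(1-\eta)(1-\ell)\Lambda$.
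\end{lemma}

\begin{proof}
Condition on Lines 1--5, and let $Z=\int_0^\infty\min(P_B,P_C)$, so that $Z\le\min(u(B),u(C))$. Since $P_B(s)$ is an integer, the map $t\mapsto\min(P_B(s),t)$ is affine between consecutive integers. Hence
\[
\E_C\,Z=\int_0^\infty\min(P_B,P_{x'})\ge(1-\eta)\,u(B)
\]
by Lemma \ref{lem:marg}. Monotonicity and \eqref{eq:scale} now give $\E_C\,v(u(C))\ge\E_C\,v(Z)\ge(1-\eta)\,v(u(B))$. By Lemmas \ref{lem:marg} and \ref{lem:shuffle}(i), her bundle $B$ is balanced for $x$, so Lemma \ref{lem:base}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Each random step of Algorithm \ref{alg:round} has polynomially many outcomes, so the distribution of $X$ can be listed in polynomial time. It has marginals $x$ by Lemma \ref{lem:marg}. There is nothing more to prove for an agent with $\Lambda=0$. For any other agent, we must show that
\[
G:=\frac{\E\,v(u(X))-(1-\ell)\Lambda}{\alpha}\ge2^{-53}\ell .
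\]
If she is critical, Lemma \ref{lem:critical} gives $G\ge(1-\pi)\delta+\pi(2^{-40}\ell-4123\,\delta)\ge2^{-53}\ell$, since $4124\pi<1$. If she is not, Lemma \ref{lem:noncritical} gives $G\ge(1-\pi)2^{-17}-\pi2^{-11}\ge2^{-53}\ell$.
\end{proof}

\subsubsection{No Knowledge of $\mu$}
\label{subsub:nomu}

Algorithm \ref{alg:round} is well defined and returns an allocation for every $\ell\in(0,1/4]$, although some surpluses may be negative when $\ell$ is not admissible. We can therefore try many values of $\ell$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compute an LP solution by Lemma \ref{lem:solve}. Let $K=\lceil1/\epsilon\rceil$. For each $\ell\in\{\frac1{4K},\frac2{4K},\dots,\frac14\}$, list all allocations that Algorithm \ref{alg:round} can output, and return the best one found.

Let $\ell_*=1-1/\bar\mu$ and $\rho=1-\ell_*+2^{-53}\ell_*^2$. The smallest grid point $\ell\ge\ell_*$ is admissible and is at most $\ell_*+\epsilon/4$. By Theorem \ref{thm:round}, the returned allocation has at least $(1-\epsilon)^2\rho$ times the optimal value of $\CLP$. Since $\bar\mu-1=\ell_*/(1-\ell_*)$,
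\begin{equation}
\label{eq:ratio}
\frac1\rho=\bar\mu-2^{-53}(\bar\mu-1)^2\cdot\frac{1-\ell_*}{\rho}\le\bar\mu-c_0(\bar\mu-1)^2 .
\end{equation}
Rescaling $\epsilon$ proves the first statement. The right side of \eqref{eq:ratio} is at most $4/3-c_0/9$, so a sufficiently small constant $\epsilon$ gives the second.
\end{proof}

\section{Integrality Gap of the Configuration LP}
\label{sec:gap}

We now prove Theorem \ref{thm:gap}. Let $\ell=1-1/\mu$. The upper bound follows by applying Theorem \ref{thm:round} to an optimal LP solution and using \eqref{eq:ratio}. For the lower bound, we adapt the budget-additive gap examples of \cite{CG,KMNPS}, adding private items as in \cite{KS} to control the curvature.

\paragraph{Instance Construction.}
Let $b=1/(4\ell)\ge1$, and let $k\ge b$ be an integer. There are two pairs of agents. Each pair has a {\em main agent} with valuation $\min(u,b)$ and a {\em helper} with valuation $\min(u,1/2)$. The items are as follows, and all utilities not listed are zero.
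\begin{itemize}
\item One public item has utility $1$ for both main agents.
\item Each main agent has private items of total utility $b-1$, each of utility at most $1$.
\item Each pair has $2k$ small items, each of utility $1/(2k)$ for both of its members.
\end{itemize}

\paragraph{Analysis.}
Consider the valuation $\min(u,c)$ and a width $w\le c$. On an interval $[c-qw,\,c+(1-q)w]$, the ratio of the function to its chord is largest at $c$, where the chord equals $c-q(1-q)w$. So if the largest utility is $w$, the curvature is
\begin{equation}
\label{eq:budget}
\left(1-\frac{w}{4c}\right)^{-1}.
\end{equation}
This equals $\mu$ for the main agents and is at most $\mu$ for the helpers.

In the LP, let each main agent take her private items together with either the public item or all $2k$ of her small items, each option with weight $1/2$. Let each helper take either the first $k$ or the last $k$ small items of her pair, again with weight $1/2$ each. This solution is feasible and every agent reaches her cap, so its value is $2b+1$.

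In an integral allocation, some pair does not receive the public item. Its total value is at most $(b-1)+1=b$, and the other pair has value at most $b+1/2$. The gap is therefore at least
\[
\frac{2b+1}{2b+1/2}=1+\frac{\ell}{1+\ell}=\mu-\frac{2(\mu-1)^2}{2\mu-1}\ge\mu-2(\mu-1)^2 ,
\]
which completes the proof of Theorem \ref{thm:gap}.

\section{Applications}
\label{sec:apps}

\subsection{Budget-Additive Valuations with Bounded Bids}

Suppose $v_i(u)=\min(u,c_i)$ and $u_{i,j}\le\gamma c_i$ for all $i$ and $j$, where $\gamma\in(0,1]$. By \eqref{eq:budget}, $\ell=\gamma/4$ is admissible. Lemma \ref{lem:solve} and Theorem \ref{thm:round} then improve the $1-\gamma/4$ guarantee of \cite{CG,Sri} for every $\gamma$.

\begin{corollary}
For every fixed $\gamma\in(0,1]$, a deterministic polynomial-time algorithm obtains at least a $1-\gamma/4+2^{-58}\gamma^2$ fraction of the optimal welfare on these instances.
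\end{corollary}

\subsection{Piecewise-Linear and Power Valuations}

For piecewise-linear valuations, Kell and Sun obtain the ratio $(1+\epsilon)4/3$ provided that every segment is at least as long as the largest item. Theorem \ref{thm:main} gives a ratio below $4/3$ with no condition on the segments.

For $v_i(u)=u^p$ with $0<p<1$, the curvature is infinite. Here the analysis of the balanced rounding already gives a sharper bound than $4/3$.

\begin{corollary}
If $v_i(u)=u^p$ for all $i$, the algorithm of Theorem \ref{thm:main} has ratio at most $(1+\epsilon)/\rho_p$, where $\rho_p=\min_{z\in[0,1]}(1-z+z^{1+p})$. For $p=1/2$ this is $(1+\epsilon)\,27/23$.
\end{corollary}

\begin{proof}
An agent with $P_x(0)\le1$ has $\E\,v(u(A))\ge\Lambda$. For any other agent the water level exists, and the proofs of \eqref{eq:upper} and \eqref{eq:water} apply whether or not she is critical. They give $\E\,v(u(A))\ge(1-z+z^{1+p})v(1)+\beta\ge\rho_p\Lambda$. The algorithm examines every allocation in the support of $A$. For $p=1/2$, the minimum is $23/27$, attained at $z=4/9$.
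\end{proof}

\end{document}
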